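# THE DUAL FEASIBLE FOREST ALGORITHM WITH I.I.D. COSTS ON WORST-CASE GRAPHS

Claude

*Autonomous unpublished manuscript*

Abstract. – *We count the pivots of the Akgül–Ekin assignment algorithm when an adversary chooses a bipartite graph, with $n$ nodes on each side and at most $m$ edges, and the costs are then drawn independently from one distribution. For the uniform distribution on $[0,1]$ and $2n\le m\le n^2/\log^6 n$, the largest expected number of pivots is $\Theta(n\sqrt m)$. For the distribution function $x^q$ on $[0,1]$, with fixed $0<q<1$ and no limit on $m$, it is $\Theta(n^2)$.*

Keywords: Assignment; forest algorithms; pivoting; random costs; lower bounds.

Résumé. – *Nous comptons les pivots de l'algorithme d'Akgül et Ekin sur le pire graphe biparti à $n+n$ sommets et au plus $m$ arêtes, les coûts étant indépendants et de même loi. Leur nombre moyen est $\Theta(n\sqrt m)$ pour la loi uniforme sur $[0,1]$ si $2n\le m\le n^2/\log^6 n$. Il est $\Theta(n^2)$ pour la fonction de répartition $x^q$, $0<q<1$ fixé, si $m$ est libre.*

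Mots clés : Affectation ; forêts ; pivotage ; coûts aléatoires ; bornes inférieures.

Akgül and Ekin [1] solve the assignment problem by a dual feasible forest algorithm with the same quadratic pivot bound as Balinski's signature method [2]. They also obtain $O(n\log n)$ expected pivots in the "equally likely signature model" of Balinski [3], which is a hypothesis on the pivots rather than a distribution of the costs. The quadratic examples of Papamanthou *et al.* [10], for a related forest algorithm, rest on carefully chosen costs.

Brunsch *et al.* [5] study successive shortest paths in an arbitrary capacitated network with independent costs in $[0,1]$ of density at most $\phi$. They prove an upper bound $O(mn\phi)$ and a lower bound $\Omega(m\phi\min\{n,\phi\})$ on the expected number of augmentations. Their recursive example gives different edges different distributions. An assignment problem has at most $n$ augmentations, and the question is then how many pivots lie between them.

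We show that the graph alone can force many pivots. With independent uniform costs, the forest algorithm makes $O(n\sqrt m)$ expected pivots on every graph, and this is tight for $2n\le m\le n^2/\log^6n$. In particular, it can need $\Omega(n^{3/2})$ pivots with $2n$ edges and $\Omega(n^2/\log^3 n)$ pivots in general. If the costs are squares of independent uniform variables, it can need $\Omega(n^2)$. Thus the $O(n\log n)$ estimate does not extend to i.i.d. costs on general graphs, and the order of the worst-case bound cannot be lowered for them. The lower bounds hold with probability tending to 1, for the Balinski tree and for the row-minimum and column-minimum starts of [1].

The proof simulates a recursive network of the kind introduced by Zadeh [11], in the doubling form used in [5, 7]. The main work is to produce its costs and capacities from identically distributed edges, losing only a constant factor over the whole recursion.

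## 1. PRELIMINARIES

Let $G=(U,V,E)$ be a bipartite graph whose edges go from sources $U$ to sinks $V$ and have costs $c_{ij}\in[0,1]$. We assume that $|U|\le|V|\le n$, that $|E|\le m$, and that some matching covers $U$. Logarithms have base 2.

We work with **prices** $p$, the negatives of the dual variables of [1]. They are **feasible** if $p_i\le p_j+c_{ij}$ for all $(i,j)\in E$. An edge is **tight** if equality holds.

The algorithm begins with a **start vector** $p^0\in[0,1]^V$ and a root $r\notin U$ joined to every sink. Each source $i$ is attached to a sink minimizing $p^0_j+c_{ij}$, and this minimum is its price. The row-minimum start is $p^0=0$. Its column-minimum refinement also has this form, after a constant is added to all prices. The Balinski tree rooted at a source $r$ corresponds to $p^0_j=1-c_{rj}$, where $G$ is the given graph without $r$.

First, every sink of degree at least 3 is cut from $r$. The tree containing $r$ is $T_+$, and the other trees form $T_-$. While $T_-\ne\varnothing$, the algorithm makes a **pivot**, which has two parts.

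* **Link.** Raise all prices in $T_-$ by the least $\varepsilon\ge0$ that makes some edge $(i,j)$ from $T_-$ to $T_+$ tight. Add this *link-edge* to the forest.
* **Decompose.** In the enlarged $T_+$, cut from its parent each sink of degree at least 3 that has no such sink among its ancestors. Move its subtree to $T_-$.

Ties are broken arbitrarily. The pivot is of **type 1** if $j$ had degree 2 before the link. Otherwise it ends a **stage**. Prices remain feasible and forest edges remain tight.

We let the prices in $T_-$ rise at unit speed, which defines a **time** $t$. After termination the prices stay fixed.

For a map $\mu:U\to V$, the **load** of a sink $j$ is $|\mu^{-1}(j)|$. The sink is **uncovered** if its load is 0 and **overloaded** if its load is at least 2. A pair $(p,\mu)$ is a **state at time $t$** if the following hold.

(S1) The prices are feasible, and each $(i,\mu(i))$ is a tight edge.

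(S2) Every sink has $p_j^0\le p_j\le p^0_j+t$. Equality holds on the left if $j$ is uncovered, and on the right if $j$ is overloaded.

(S3) Every sink can be reached from a sink that is overloaded or at its starting price, by steps $\mu(i)\to j$ with $(i,j)$ tight.

LEMMA 1: *At every time the forest defines a state. A pivot of type 1 changes no load. Any other pivot moves one unit of load from an overloaded sink to an uncovered one. A sink with $p_j>p_j^0$ lies on at least two forest edges of $G$.*

*Proof:* We claim that each tree of $T_-$ has a distinguished sink, its *hub*, which has degree at least 2 and whose price has risen without interruption. We also claim that every other sink has degree 2, or has degree 1 and is a child of $r$.

This holds initially. A pivot of type 1 moves the subtree of $j$ into the tree of $i$ and changes no sink degree. In any other pivot the degree of $j$ goes from 1 to 2. If the hub of the linked tree has degree at least 3, it loses an edge and returns to $T_-$. Otherwise it stays in $T_+$ and ceases to be a hub. This proves the claims.

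Root the trees of $T_-$ at their hubs, and let $\mu(i)$ be the parent of $i$. The load of a hub is its degree, and the load of any other sink is its degree minus 1. The children of $r$ have never been in $T_-$, so they are at their starting prices. Descending the trees gives (S3), and the other assertions follow at once. □

## 2. AVERAGE BEHAVIOR

We first show that a state determines its prices. The argument is the usual one for minimal auction prices; compare [6].

LEMMA 2: *If $(p,\mu)$ and $(p',\mu')$ are states at times $t$ and $t'$ for the same graph, costs and start vector, then $p\le p'+\max\{0,t-t'\}$.*

*Proof:* Let $H$ be the set of nodes where the inequality fails. By (S2), a sink of $H$ has $p_j>p_j^0$, is covered by $\mu$, and is not overloaded by $\mu'$.

By (S1), if $i\in H\cap U$ then $\mu'(i)\in H$. Hence $|H\cap U|\le|H\cap V|$. Also by (S1), if $(i,j)$ is tight for $p$ and $j\in H$, then $i\in H$. It follows that $\mu$ maps $H\cap U$ bijectively onto $H\cap V$ and overloads no sink of $H$.

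Therefore a step of (S3) that ends in $H$ also begins in $H$. No sequence of such steps can start in $H$, so $H$ is empty. □

The next proof combines the edge-removal idea of [5] with a bound on the number of remaining stages of the kind used by Gabow and Tarjan [9].

THEOREM 1: *Let the costs be independent, with densities at most $\phi$ on $[0,1]$, and let the start vector be independent of them. Then the expected number of pivots is at most $n\sqrt{8\phi m}$.*

*Proof:* Almost surely the pivot times are positive and distinct. Indeed, a link at time $t$ completes a tight path from a hub to a child of $r$. This expresses $t$ as a constant plus a signed sum of the costs on that path. After the pivot, each edge of the path is in the forest or leads from $T_+$ to $T_-$, so the next link-edge is not among them. A zero time, or two equal consecutive times, would therefore give one of finitely many nontrivial linear equations in the costs.

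Fix $\tau>0$ and an edge $e=(i,j)$, and condition on $p^0$ and all other costs. At the times when $G-e$ has a state, put $g(t)=p_i-p_j$. By Lemma 2, $g$ is well defined and 1-Lipschitz. Extend it to a 1-Lipschitz function on $[0,\tau]$. It does not depend on $c_e$.

If $e$ is the link-edge at time $t\le\tau$, then the forest just before the link defines a state of $G-e$, and $g(t)=c_e$. Banach's theorem [4] says that, for continuous $g$, the integral $\int|g^{-1}(x)|\,dx$ equals the total variation of $g$. This is at most $\tau$. Hence the expected number of pivots up to time $\tau$ is at most $\phi m\tau$.

At time $\tau$ the number of unfinished stages is $\nu=|U|-|\mu(U)|$. Let $M$ be a matching that covers $U$. By (S2),
$$\sum_i(p-p^0)_{\mu(i)}=\nu\tau+\sum_{j\in V}(p-p^0)_j\ge \nu\tau+\sum_i(p-p^0)_{M(i)}.$$
By (S1), $p_{\mu(i)}\le p_{M(i)}+1$. Consequently
$$\nu\tau\le 2n.\tag{1}$$

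A pivot of type 1 removes a sink from $T_+$, so a stage has at most $n$ pivots. The expected total is at most $\phi m\tau+2n^2/\tau$. Take $\tau=n\sqrt{2/(\phi m)}$. □

## 3. THE CONSTRUCTION

From now on the costs are independent, with $\Pr(c_e\le x)=x^q$ on $[0,1]$ for a fixed $0<q\le1$. Constants may depend on $q$.

Complete bipartite subgraphs will act as the nodes of a flow network. As the flow grows from 0 to $S$, two of them repeatedly overtake each other in price. Each time, many sinks adjacent to both must acquire a new forest edge.

Let $S=2^h$ be large, and let $L$ be an integer with $1\le L\le S$. If $q=1$, assume also that $L\ge h^3$. For each **tier** $k=1,\dots,h$ put
$$\delta_k=2^{k-h}L,\qquad \omega_k=\min\{k,h+1-k\}^2,\qquad \theta_k=\delta_k/\omega_k,$$
$$s_k=\omega_k(2^k+h^2)(1+\delta_k^{-q}).$$
Here $\delta_k$ is the scale of the simulated costs, $\theta_k$ is the error allowed, and $s_k$ is the size needed. We have $\sum1/\omega_k<4$, $\theta_{k-1}\le2\theta_k$, $s_{k+1}\le8s_k$, and
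$$\sum_k s_k=O(S).\tag{2}$$
To see (2), expand the product. The sums of $\omega_k2^k$ and of $\omega_kh^2$ are $O(S)$. The sum of $\omega_kh^2\delta_k^{-q}$ is $O(h^2(S/L)^q)=O(S)$. The remaining sum is $SL^{-q}\sum\omega_k2^{-(1-q)(h-k)}$, which is $O(S)$ if $q<1$ and at most $Sh^3/L$ if $q=1$.

**Junctions.** A junction of tier $k$ is a complete bipartite graph. Its *outer* nodes are those used by the gates, ramps, inlets and outlets below, each of which uses nodes of its own. Its other nodes are *inner*.

A gate or ramp of tier $k$ leads from a junction $A$ to a junction $B$, each of tier $k-1$ or $k$. It has a capacity $\kappa\le2^k$, and a matching that covers its nodes gives it a *flow*.

**Gates.** A gate consists of $\kappa$ sources that belong to both $A$ and $B$. Its flow is the number of them matched in $B$.

**Ramps.** A ramp has a nominal cost $\gamma\in[2\delta_k,27\delta_k]$ and consists of $N$ disjoint *wires*. A wire runs from a source $u_0$ of $A$ to a sink $v_{\ell+1}$ of $B$ through $\ell\ge0$ *cells*. Cell $a$ is a complete bipartite graph on sources $u_a,u_a'$ and sinks $v_a,v_a'$. The wire also has the edges $(u_a,v_{a+1})$, $0\le a\le\ell$.

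A matching that covers the cells contains all of these last edges or none of them. The wire is *used* in the first case. The flow of the ramp is the number of used wires minus an integer $N_0$, and may be negative. Lemma 4 will fix
$$\ell=O(\gamma),\qquad N=O(s_k),\qquad \kappa\le N_0\le N-\kappa .$$

**Arcs.** An arc of cost 0 from $A$ to $B$ is a gate. An arc of cost $\gamma$ is a gate from $A$ to a new junction $D$, followed by a ramp of cost $\gamma$ from $D$ to $B$. For cost $-\gamma$, the ramp goes from $B$ to $D$ instead. All these pieces have the tier of the arc, and the gate and ramp have its capacity. The flow of an arc is the flow of its gate.

**The core.** Take junctions $A_k,B_k$ of tier $k$ for each $k$. Join $A_1$ to $B_1$ by two arcs of tier 1 and capacity 1, with costs $3\delta_1$ and $-3\delta_1$. Put $a_1=-4\delta_1$ and $b_1=4\delta_1$. For $k\ge2$ put
$$\gamma_k=b_{k-1}+3\theta_k,\qquad a_k=a_{k-1}-2\theta_k,\qquad b_k=2\gamma_k+2\theta_k-a_{k-1},$$
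and add four arcs of tier $k$ and capacity $2^{k-1}$:

| arc | cost | flow |
|---|---|---|
| $A_k\to A_{k-1}$ | $0$ | $x_1$ |
| $B_{k-1}\to B_k$ | $0$ | $x_2$ |
| $A_{k-1}\to B_k$ | $\gamma_k$ | $x_3$ |
| $A_k\to B_{k-1}$ | $\gamma_k$ | $x_4$ |

We have $a_k<0$, $b_k\ge2b_{k-1}$ and $b_k-a_k=2(b_{k-1}-a_{k-1})+10\theta_k$. Hence $4\delta_k\le b_k\le48\delta_k$, and $\gamma_k\in[2\delta_k,27\delta_k]$ as required.

Finally, add an arc of tier $h$, capacity $S$ and cost $10L$ from $B_h$ to a junction $B_*$ of tier $h$. The core has $S$ *inlets*, which are sinks of $A_h$, and $S$ *outlets*, which are sources of $B_*$.

**Feeds.** A feed is a chain of junctions $F_0,\dots,F_K$, with a ramp of capacity $S$ and cost $2L$ from each to the next, all of tier $h$. It has $S$ inlets among the sinks of $F_0$ and $S$ outlets among the sources of $F_K$. The constant $K$ is fixed in Lemma 6.

**The graph.** Arrange five parts in order: $S$ *initial* sources, a feed, the core, a second feed, and $S$ *final* sinks. Connect consecutive parts by $S$ disjoint *joining edges*, from initial sources or outlets to inlets or final sinks.

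Add $SL$ further sinks, called **probes**. Each probe has a private source with no other neighbor. It is also adjacent to $d=\lceil\delta_1^{-q}\rceil$ inner sources of $A_1$ and to $d$ inner sources of $B_1$.

It remains to fix the numbers of inner nodes. For a junction of tier $k$ let $s=\lceil Cs_k\rceil$, where the constant $C\ge2000$ is large enough that there are at most $s$ outer nodes. Give the junction between $s$ and $2s$ inner nodes on each side, so that equally many sources and sinks remain to be matched inside it when all flows are zero and no joining edge is used. Note that $d\le s_1$, so the probes have enough neighbors available.

By (2), the junctions have $O(S)$ nodes in all, and there are $O(S)$ wires, each with $O(L)$ cells. Also $d=O(S/L)$. So the graph has
$$O(SL)\text{ nodes and }O(S^2)\text{ edges.}\tag{3}$$

Count a used joining edge as a unit of flow. A unit leaving a junction removes one source from those to be matched inside it. A unit entering adds a source or removes a sink. Thus a junction can be completed to a matching exactly when flow is conserved at it.

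In particular, the zero flow gives perfect matchings of the core and of each feed. The whole graph also has a perfect matching: send $S$ units through both feeds, saturate the five core arcs of tier $h$, and match each probe to its private source.

A **tight cover** of the core or of a feed consists of a matching that covers that part, using only its own edges and joining edges, and of feasible prices on the part under which its own matched edges are tight. For a junction $A$, let $\pi(A)$ be the least price of its sinks.

The next lemma is a standard expansion argument; see Frieze and Sorkin [8] for a sharper form on complete graphs.

LEMMA 3: *With probability $1-O(1/S)$, a given junction $A$ of tier $k$ has the following property. In every tight cover, all sources of $A$ have price at most $\pi(A)+\theta_k/20$.*

*Proof:* Call an edge of $A$ *cheap* if its cost is at most $\rho=(20h/s)^{1/q}$. This has probability $20h/s$. Since $s\ge Ch^2\theta_k^{-q}$, we have $\rho\le20\theta_k/(Ch)$. By (2), $s\le S^2$. Consider two properties.

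(a) Every set of $a\ge1$ nodes on one side has at least $\min\{2a,s/2\}$ inner neighbors along cheap edges.

(b) Any two sets of at least $s/2$ nodes on opposite sides are joined by a cheap edge.

Each side has at most $3s$ nodes. So the probability that (a) or (b) fails is at most
$$2\sum_{a\ge1}(3s)^{3a}e^{-10ha}+2^{6s}e^{-5hs}=O(1/S).$$

Assume both hold. Start with any source $i$, and repeatedly replace the current set by the mates of its cheap inner neighbors. These mates lie in $A$. By feasibility and tightness, the least price falls by at most $\rho$ in each round. After $2h$ rounds we have at least $s/2$ sources of price at least $p_i-2h\rho$.

In the same way, any sink $j$ gives at least $s/2$ sinks of price at most $p_j+2h\rho$. By (b), $p_i-p_j\le(4h+1)\rho\le\theta_k/20$. □

Assume from now on that all junctions have this property. Then

$$\text{both ends of an edge matched inside }A\text{ have prices in }[\pi(A),\pi(A)+\theta_k/20].\tag{4}$$

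For a junction at either end of a gate or ramp of tier $k$, the error term is at most $\eta=\theta_k/10$.

LEMMA 4: *The parameters of a ramp of tier $k$ from $A$ to $B$ can be chosen so that, outside an event of probability $O(k^22^{-k/2}/h)$, every tight cover that gives it a flow in $[-\kappa,\kappa]$ satisfies:*

(i) $|\pi(A)-\pi(B)-\gamma|\le\theta_k/2+\eta$;

(ii) *both ends of every matched edge of the ramp have prices within $O(\gamma)$ of $\pi(A)$.*

*The constants here and in the parameters do not depend on $C$ or $K$.*

*Proof:* For a wire, let $Z^1$ be the total cost of the edges $(u_a,v_{a+1})$ and $(u_a',v_a')$. Let $Z^0$ be the least cost of matching each cell internally, and put $Z=Z^1-Z^0$.

Let $I=[\gamma-\theta_k/2,\gamma]$ and $g=\min\{1,\gamma^q\}$. We first choose $\ell=O(\gamma)$ so that, for a constant $c>0$,
$$\Pr(Z\le\gamma)\le g,\qquad \Pr(Z\in I)\ge cg/\omega_k.\tag{5}$$
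If $\gamma\le1$, take $\ell=0$. Then $Z$ is a single cost, with density at least $q\gamma^{q-1}$ on $I$, and (5) follows.

Suppose $\gamma>1$. Then $Z$ is the cost of the last edge plus $W_\ell=\xi_1+\dots+\xi_\ell$. Here $\xi_a$ is the cost of $(u_{a-1},v_a)$ and $(u_a',v_a')$, minus the cost of the cheaper perfect matching of cell $a$. The $\xi_a$ are i.i.d., satisfy $|\xi_a|\le2$, and lie in $[1/2,1]$ with positive probability. Their mean is positive, because the minimum of two independent sums of two costs has smaller mean than one such sum.

Fix $x\in I$. By Chebyshev's inequality, with probability at least $1/2$ the walk $W$ reaches $[x-2,\infty)$ within $O(\gamma)$ steps. Its first value there is at most $x$. If the next two steps lie in $[1/2,1]$, it visits $[x-1,x]$. The last edge has density at least $q$ on $[0,1]$. Hence the densities of $Z$, summed over $O(\gamma)$ values of $\ell$, are bounded below by a positive constant almost everywhere on $I$. One of these values satisfies (5).

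Next put $R=2^k+h^2$ and $N=\lceil 8R\omega_k/(cg)\rceil=O(s_k)$. Let $X$ count the wires with $Z<\gamma-\theta_k/2$, and let $Y$ count those with $Z\le\gamma$. Their means differ by at least $8R$, and their variances are at most $Ng=O(R\omega_k)$. Let $N_0$ be the integer part of the average of the means. Then $\kappa\le N_0\le N-\kappa$. By Chebyshev's inequality,
$$X<N_0-\kappa\quad\text{and}\quad Y>N_0+\kappa$$
except with probability $O(\omega_k/R)=O(k^22^{-k/2}/h)$. When these inequalities hold, some used wire has $Z\ge\gamma-\theta_k/2$ and some unused wire has $Z\le\gamma$.

For a wire, let $\Sigma$ be the total price of the sources in its cells minus that of the sinks in its cells. Write $u=u_0$ and $v=v_{\ell+1}$. Feasibility gives
$$\Sigma\le Z^0,\qquad \Sigma+p_u-p_v\le Z^1 .$$
If the wire is used, the second relation is an equality, so
$$Z\le p_u-p_v\le\pi(A)-\pi(B)+\eta.$$
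If it is unused, the first is an equality, and $u,v$ are matched inside their junctions. By (4),
$$Z\ge p_u-p_v\ge\pi(A)-\pi(B)-\eta.$$
This proves (i).

For (ii), if $\ell=0$ then a used wire has $\pi(B)\le p_v\le p_u\le\pi(A)+\eta$, and (i) suffices. Let $\ell\ge1$. A move from a source along an edge, or from a sink to its mate, lowers the price by at most 1. In an unused wire, every node lies on a walk of $O(\ell)$ such moves from $u$ to $v$, where $p_u\ge\pi(A)$ and $p_v\le\pi(B)+\eta$. In a used wire, every node lies on such a walk from $v$ to $u$, where $p_v\ge\pi(B)$ and $p_u\le\pi(A)+\eta$. Now use (i) and $\ell=O(\gamma)$. □

Each tier has $O(1)$ junctions and ramps. So with probability $1-O(1/h)$ the conclusions of Lemmas 3 and 4 hold for all of them. We then call the costs **regular**.

A source of a gate has price at most $\min\{\pi(A),\pi(B)\}+\eta$, and at least the value of $\pi$ at the junction where it is matched. In an arc, conservation at $D$ keeps the flow of the ramp in $[-\kappa,\kappa]$. Hence, for regular costs, an arc from $A$ to $B$ of tier $k$, capacity $\kappa$, signed cost $\gamma$ and flow $x$ satisfies
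$$x<\kappa\ \Rightarrow\ \pi(A)-\pi(B)\le\gamma+\theta_k,\qquad x>0\ \Rightarrow\ \pi(A)-\pi(B)\ge\gamma-\theta_k.\tag{6}$$

These approximate conditions determine the flows exactly. Let $f_k$ be the flow leaving $A_k$ on arcs of tier $k$, and let $\Delta_k=\pi(A_k)-\pi(B_k)$.

LEMMA 5: *For regular costs, every tight cover of the core satisfies*
$$f_{k-1}=\min\{f_k,\,2^k-f_k\},\qquad 2\le k\le h.$$
*Consequently $\Delta_1\le-2\delta_1$ if $f_h\equiv0\pmod4$, and $\Delta_1\ge2\delta_1$ if $f_h\equiv2\pmod4$.*

*Proof (by induction):* We prove at the same time that
$$f_k>0\ \Rightarrow\ \Delta_k\ge a_k,\qquad f_k<2^k\ \Rightarrow\ \Delta_k\le b_k.\tag{7}$$
For $k=1$ this follows from (6). Let $k\ge2$, $\kappa=2^{k-1}$ and $f=f_{k-1}$. Conservation gives
$$x_1=f+x_3,\qquad x_2=f+x_4,\qquad f_k=f+x_3+x_4.$$

If $f=\kappa$, then $x_3=x_4=0$ and $f_k=\kappa$. Suppose $f<\kappa$, so that $\Delta_{k-1}\le b_{k-1}$. If $x_3>0$ and $x_2<\kappa$, then (6) gives $\Delta_{k-1}\ge\gamma_k-2\theta_k>b_{k-1}$, which is impossible. The same holds if $x_4>0$ and $x_1<\kappa$. Therefore
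$$x_3>0\Rightarrow x_2=\kappa\Rightarrow x_4>0\Rightarrow x_1=\kappa\Rightarrow x_3>0.$$
So either $x_3=x_4=0$ and $f_k=f$, or $x_1=x_2=\kappa$ and $f_k=2\kappa-f$. This proves the formula.

For (7), note that the drops of $\pi$ along the two arcs of cost 0 add up to $\Delta_k-\Delta_{k-1}$. Those along the other two arcs add up to $\Delta_k+\Delta_{k-1}$. There are three cases.

* If $f>0$, then $x_1,x_2>0$ and $x_3,x_4<\kappa$. Hence $a_{k-1}-2\theta_k\le\Delta_k\le2\gamma_k+2\theta_k-a_{k-1}$.
* If $f=f_k=0$, all four arcs are empty. Hence $\Delta_k\le b_{k-1}+2\theta_k\le b_k$.
* If $f=0$ and $f_k=2\kappa$, all four are saturated. Hence $\Delta_k\ge2\gamma_k-2\theta_k-b_{k-1}>0>a_k$.

Finally, $f_1\equiv\pm f_h\pmod4$ and $f_1\in\{0,1,2\}$. Apply (6) to the two arcs of tier 1. □

## 4. THE LOWER BOUND

The initial forest may have uncovered and overloaded sinks anywhere, so Lemma 5 does not yet apply. The feeds delay the main flow until these have disappeared from the core.

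LEMMA 6: *For a suitable constant $K$ there is a time $t_0=O(L)$ with the following property. For regular costs and any start vector, every sink of the core and every probe has load 1 at time $t_0$, and $\mu$ uses no joining edge that meets the core.*

*Proof:* We construct reference prices $z$. Take minimum cost perfect matchings of the core and of the two feeds separately, with optimal dual prices. These are tight covers. Together with the private edges of the probes they form a matching $M$, which misses only the initial sources and final sinks.

By (4) and Lemma 4(ii), the two prices of each matched edge of the core lie in an interval associated with its junction or ramp. The union $J$ of these intervals has length $O(\sum\delta_k)=O(L)$. Replace each price $x$ in the core by the length of $J\cap(-\infty,x]$. This map is nondecreasing and 1-Lipschitz, so it preserves feasibility, the costs being nonnegative. It also keeps the matched edges tight.

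Put $\Lambda=C_0L$, where $C_0\ge3$ is a sufficiently large constant independent of $K$. The prices of the core now lie in an interval of length $\Lambda$. In a feed, every ramp has flow 0, so $\pi$ drops by at least $L$ across it. By (4) and Lemma 4(ii), all prices of the feed lie within $\Lambda$ of $[\pi(F_K),\pi(F_0)]$. Fix $K=\lceil6C_0\rceil$, so that $\pi(F_0)-\pi(F_K)\ge6\Lambda$.

Shift the prices so that the first feed has $\pi(F_K)=2\Lambda$, the core lies in $[3\Lambda,4\Lambda]$, and the second feed has $\pi(F_0)=4\Lambda$. Complete them as in the table, and price the private sources so that their edges are tight.

| nodes | prices $z$ |
|---|---|
| initial sources | $8\Lambda$ |
| first feed | all $\ge\Lambda$; inlets $\ge8\Lambda$; outlets $\le3\Lambda$ |
| core | in $[3\Lambda,4\Lambda]$ |
| probes | $4\Lambda$ |
| second feed | all $\le5\Lambda$; inlets $\ge4\Lambda$; outlets $\le-\Lambda$ |
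| final sinks | $-\Lambda$ |

These prices are feasible on the whole graph and tight on $M$.

Let $(p,\mu)$ be the state of the algorithm at time $t_0=6\Lambda$. Draw an arrow from each source $i$ to $\mu(i)$, and from each nonfinal sink to its mate in $M$. By feasibility and tightness, $p-z$ does not increase along an arrow. For the rest of this proof, count the probes and their private sources with the core. Arrows then pass between the five parts only in forward order.

Every node has at most one outgoing arrow. Suppose the connected component of a core node, in the graph of arrows, is not simply a directed cycle. Then some directed walk through this node begins at a node with no incoming arrow, and ends at a final sink or at a node with at least two incoming arrows.

The first node is an initial source, with $p\le t_0+2$, or an uncovered sink of the first feed or core, with $p\le1$. In both cases $p-z<0$. The last node is a final sink, with $p\ge0$, or an overloaded sink of the core or second feed, with $p\ge t_0$. In both cases $p-z>0$. This is a contradiction.

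So the component of every core node is a cycle. A cycle stays within one part, and the lemma follows. □

THEOREM 2: *Fix $0<q\le1$, and let $n$ be large. Let $2n\le m\le n^2$ if $q<1$, and $2n\le m\le n^2/\log^6n$ if $q=1$. There is a bipartite graph with $n$ sources, $n$ sinks, at most $m$ edges and a perfect matching, for which the following holds. If the costs are independent with distribution function $x^q$ on $[0,1]$, then with probability $1-O(1/\log n)$ the algorithm makes $\Omega(n\sqrt m)$ pivots from every start vector in $[0,1]^V$.*

*Proof:* Consider the graph of Section 3. Call a probe *good* if it has an edge of cost at most $\delta_1$ from each of $A_1$ and $B_1$. The probes are good independently, each with probability at least $(1-1/e)^2>1/3$. So with probability $1-O(1/h)$ the costs are regular and at least $SL/3$ probes are good. Assume this, and fix any start vector.

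By Lemma 1, a sink of load 1 keeps that load. By Lemma 6, every state from time $t_0$ onward therefore gives a tight cover of the core. Its flow $f_h$ is the number of sources in the first two parts minus the total load of the sinks in the first feed. Hence a pivot changes $f_h$ by at most 1.

At time $t_0$ we have $f_h=0$. At termination $\mu$ is a perfect matching, so $f_h=S$. Consider the first states after $t_0$ at which $f_h=2,4,\dots,S$. They occur in this order.

In the first of them every $f_k$ equals 2. So all arcs of the path $B_1\to B_2\to\dots\to B_h\to B_*$ carry flow, and (6) gives
$$\pi(B_1)\ge\pi(B_*)+10L-\theta_h-\sum_k\theta_k\ge7L.$$
Each probe now has price at least $7L-1>1$, and prices never fall. By Lemma 1, from now on each probe has a forest edge from $A_1$ or $B_1$.

Let $j$ be a good probe. If $f_h\equiv2\pmod4$, then (4) and Lemma 5 give
$$p_j\ge\pi(A_1)-\delta_1\ge\pi(B_1)+\delta_1.$$
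This exceeds the price of every source of $B_1$, so no edge from $B_1$ to $j$ is tight. Thus $j$ has a forest edge from $A_1$ and none from $B_1$. If $f_h\equiv0\pmod4$, the roles are reversed.

Edges enter the forest only as link-edges. So between any two consecutive chosen states, each good probe is the head of a link-edge. The number of pivots is at least
$$(S/2-1)\,SL/3=\Omega(S^2L).$$

Finally, take a small constant $c_1>0$, a power of two $S$ with $c_1\sqrt m/2<S\le c_1\sqrt m$, and $L=\min\{S,\lfloor n/\sqrt m\rfloor\}$. Then $L=\Theta(n/\sqrt m)$, and $L\ge h^3$ when $q=1$. By (3), the graph has at most $n/2$ nodes on each side and at most $m/2$ edges. Add isolated edges until each side has $n$ nodes; they take part in no pivot. Since $S^2L=\Theta(n\sqrt m)$ and $h=\Theta(\log n)$, the theorem follows. □

COROLLARY: *For the row-minimum start and independent uniform costs, the largest expected number of pivots over graphs with $n$ nodes on each side, at most $m$ edges and a perfect matching is $\Theta(n\sqrt m)$, provided $2n\le m\le n^2/\log^6n$. For the distribution function $x^q$ with fixed $0<q<1$, and $m=n^2$, it is $\Theta(n^2)$.* □

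## 5. VARIATIONS

To obtain an example for the Balinski tree, add one sink and a root source adjacent to all sinks, with costs from the same distribution. The new sink takes part in no pivot, and the root only determines the start vector. So both theorems apply. Theorem 2 also covers the column-minimum start, since it allows the start vector to depend on the costs.

The dense implementation in [1] scans the sinks of $T_+$ at every pivot. In our example these include the sinks of at least $n/2$ isolated edges. Its expected running time can therefore be $\Omega(n^3)$ for $q<1$ and $\Omega(n^3/\log^3n)$ for uniform costs.

The missing edges need not be forbidden. By (1), there is a time $\tau=O(L)$, with $\tau\ge t_0$, at which at most $S/2$ stages remain. Then $f_h\ge S/2$, and $\Omega(S^2L)$ pivots have been made. No price has yet exceeded $\tau+2$, so adding edges of larger cost does not affect these pivots. For $q<1$ and $L=1$, this gives a quadratic example on the complete graph in which each independent cost follows one of two fixed translates of the same distribution.

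For uniform costs and $m>n^2/\log^6n$, we have only the bounds $\Omega(n^2/\log^3n)$ and $O(n\sqrt m)$. Our lower bounds also do not address the complete graph with identically distributed costs.
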